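\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dfn}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A volume bound for random determinants]{A volume bound for determinants of random matrices with continuous diagonal entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 15B52, 60E15}


\begin{abstract}
Let $T$ be a real $n\times n$ random matrix, $n\ge2$, in which every diagonal entry has density at most $b$ and is independent of the rest of the matrix. For every real matrix $A$ and $0<t\le 1/b$ we prove
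$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le (Cbt)^n\,\E V_t(A+T),
$$
where $C$ is an absolute constant and $V_t$ is the supremum of the volumes of explicit polytopes built from the off-diagonal entries. If the off-diagonal entries of $A$ are at most $1/b$ in modulus, a suitable diagonal $T$ attains the bound up to a factor $(Cn^2)^n$, and up to $C^n$ if they are at most $e^{-n}/b$. If the entries of $T$ next to the diagonal also have densities at most $b$, however dependent they are, the bound $2bnt$ of Friedland and Giladi improves to $(Cbnt)^n$. For a fixed $A$ and a diagonal $T$ whose densities are also bounded below on compact sets, the exact order as $t\to0$ is $t^n\log^{m-1}(1/t)$, where $m$ is the number of strongly connected components of the graph of $A$.
\end{abstract}

\maketitle

\section{Introduction}

How likely is the determinant of a random matrix to be small when its diagonal entries have bounded densities, and how does the answer depend on the other entries? Throughout, matrices are real, $n\ge2$, and $c,C$ denote positive absolute constants. Friedland and Giladi \cite{FG} considered $n\times n$ random matrices $T$ in which every diagonal entry has density at most $b$ and is independent of the rest of the matrix. For every deterministic $A$ they proved
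\begin{align}\label{FG bound}
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le 2bnt .
\end{align}
For $n=2$ they obtained a better bound, of order $t^2\log(1/t)$, and they left open the correct order in higher dimensions.

\smallskip

As a function of the diagonal entries, the determinant is multi-affine, that is, affine in each variable. For such polynomials the worst case is now understood. The results of Kosov \cite{K1}, for densities of bounded variation, and of Abakumov, Friedland and Yomdin \cite{AFY}, for the uniform measure on a cube, give a bound of order
\begin{align}\label{product order}
t^n\log^{n-1}(1/t),\qquad t\to0 .
\end{align}
This order is attained by a product of $n$ independent uniform variables, that is, by a diagonal matrix. See also \cite{K2} for an analogue of \eqref{FG bound} for general polynomials of variables with bounded densities. The power of the logarithm in \eqref{product order} is the same for all matrices, and it is not the right one for most of them.

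\smallskip

Algebraic geometry indicates that much more is true. Bath, Musta\c t\u a and Walther \cite{BMW} showed that an irreducible multi-affine polynomial defines a hypersurface with rational singularities; they note that this also follows from a theorem of Brion \cite{Br}. By the work of Aizenbud and Avni \cite{AA}, carried over to $\R$ by Reiser \cite{R}, flat maps whose fibers have rational singularities send smooth compactly supported measures to measures with continuous densities. For a fixed irreducible matrix $A$ and a compactly supported diagonal $T$, this leads to a bound $O(t^n)$. The implied constant depends in an unspecified way on $A$, on $n$ and on the support, and the transition to \eqref{product order} as $A$ degenerates is not described.

\smallskip

We prove one estimate which covers both regimes and the transition between them, under the assumptions of \cite{FG} and with explicit constants. Given $b>0$, $0<t\le1/b$ and an $n\times n$ matrix $B$, put
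$$
L\dfn\log\frac{e}{bt},\qquad d_{i,j}\dfn n+\log_+\frac1{b|B_{i,j}|}\quad(i\ne j),
$$
where $\log_+=\max(\log,0)$ and $d_{i,j}=\infty$ if $B_{i,j}=0$. For $y\in\R^n$ consider the polytope
$$
K_t(B,y)\dfn\Big\{z\in\R^{n-1}\times\{0\}:\ z_j-z_i\le\min\big(d_{i,j},\,y_j-y_i+L\big)\ \text{ for all }i\ne j\Big\},
$$
and, writing $\vol$ for $(n-1)$-dimensional volume, let
$$
V_t(B)\dfn\sup_{y\in\R^n}\vol K_t(B,y).
$$
The conditions $z_j-z_i\le d_{i,j}$ say that conjugation by $\diag(e^{z_1},\dots,e^{z_n})$ leaves each entry at most $e^n\max(|B_{i,j}|,1/b)$ in modulus. Thus $V_t(B)$ measures how many such conjugations fit into a window of size $L$.

\begin{thm}\label{main thm}
Let $T$ be an $n\times n$ random matrix in which every diagonal entry has density at most $b$ and is independent of the family of all the other entries. Then for every $n\times n$ matrix $A$ and every $0<t\le1/b$,
$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\le (e^6bt)^n\,\E V_t(A+T).
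$$
\end{thm}

The differences $z_j-z_i$ along the edges of any spanning tree $\mathcal T$ on $[n]=\{1,\dots,n\}$ are volume preserving coordinates on $\R^{n-1}\times\{0\}$. Also, $K_t(B,0)\supset[0,1]^{n-1}\times\{0\}$. Hence
\begin{align}\label{tree bound}
1\le V_t(B)\le\prod_{\{i,j\}\in\mathcal T}\min\big(d_{i,j}+d_{j,i},\,2L\big).
\end{align}
The crudest consequence, $V_t\le(2L)^{n-1}$, already gives \eqref{product order} for all bounded densities, and it gives \eqref{FG bound} with $Cbt$ in place of $2bnt$. The main point, however, is that every edge of the tree whose two entries are not small removes one logarithm. In particular, all the logarithms may disappear.

\begin{cor}\label{main cor}
Let $T$ and $A$ be as in Theorem \ref{main thm}, let $M=A+T$, and let $t>0$.
\begin{enumerate}
\item[(i)] Suppose that there is a (non-random) spanning tree on $[n]$ such that, for every edge $\{i,j\}$, each of $M_{i,j}$ and $M_{j,i}$ either has density at most $b$ or is almost surely at least $1/b$ in modulus. Then
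$$
\p\Big[|\det(M)|^{1/n}\le t\Big]\le(Cbnt)^n .
$$
\item[(ii)] Suppose that the directed graph $\{i\to j:|M_{i,j}|\ge1/b\}$ on $[n]$ is almost surely strongly connected. Then
$$
\p\Big[|\det(M)|^{1/n}\le t\Big]\le\Big(Cb\frac{n^2}{\log n}t\Big)^n .
$$
\end{enumerate}
\end{cor}

Both bounds are optimal up to the value of $C$; see Proposition \ref{prop examples}. Part (i) holds for every $A$ as soon as the entries $T_{i,i+1}$ and $T_{i+1,i}$ have densities at most $b$. It requires no moments and no independence among the off-diagonal entries. As in \cite{FG}, the inequality $|\det(M)|\le\|M\|^{n-1}s_n(M)$ transfers it to the smallest singular value $s_n(M)$: under the assumptions of (i), for all $t,\rho>0$,
$$
\p\Big[s_n(M)\le t\Big]\le(Cbn)^n\rho^{n-1}t+\p\Big[\|M\|>\rho\Big].
$$

\smallskip

Our second theorem shows that $V_t$ is the right quantity for each individual matrix with bounded off-diagonal entries.

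\begin{thm}\label{lower thm}
Let $A$ be an $n\times n$ matrix, let $b>0$, and put $\alpha=b\max_{i\ne j}|A_{i,j}|$. There is a diagonal random matrix $T$, whose diagonal entries are independent, uniform on intervals and of density at most $b$, such that for every $0<t\le1/b$,
$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\ge\Big(\frac{bt}{e^6\beta}\Big)^nV_t(A),
\qquad
\beta=\begin{cases}1&\alpha\le e^{-n},\\ n^2\max(1,\alpha)&\alpha>e^{-n}.\end{cases}
$$
\end{thm}

Here $V_t(A+T)=V_t(A)$. So for $\alpha\le1$ the two theorems determine the largest possible small ball probability over diagonal $T$, uniformly in $A$ and $t$, up to a factor $(Cn^2)^n$. For $\alpha\le e^{-n}$ they determine it up to $C^n$. When $A$ is fixed, we get the following answer to the question of \cite{FG}.

\begin{cor}\label{cor order}
Let $A$ be an $n\times n$ matrix, and let $m$ be the number of strongly connected components of the directed graph $\{i\to j:A_{i,j}\ne0\}$ on $[n]$. Let $T$ be diagonal, with independent diagonal entries of density at most $b$. Then, as $t\to0$,
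$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]=O\big(t^n\log^{m-1}(1/t)\big),
$$
with a constant depending only on $A$ and $b$. If the densities are bounded away from zero on compact sets, this order is exact.
\end{cor}

For compactly supported densities, the upper bound in Corollary \ref{cor order}, with a constant that also depends on the support, can be obtained from \cite{BMW,R} as above. Our proofs use no algebraic geometry. In Section \ref{section upper} we condition on the determinant being small and study the relative entropies of the diagonal entries. These satisfy one inequality for every directed cycle, and the cycle inequalities produce the polytope. Finally, Section \ref{section diagonal} contains the lower bounds.

\section{Proof of Theorem \ref{main thm}}\label{section upper}

We begin with some reductions and notation. Replacing $A+T$ by $b(A+T)$ and $t$ by $bt$, we assume that $b=1$. The diagonal entries and the off-diagonal part of $A+T$ are mutually independent, so we may condition on the latter. (The function $V_t$ is a supremum of continuous functions, hence measurable.) Our matrix is now $B+\diag(x)$, where $B$ is deterministic with zero diagonal, and $x$ has law $\mu=\mu_1\otimes\dots\otimes\mu_n$, each $\mu_i$ having density at most $1$. Put
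$$
p(x)=\det(B+\diag(x)),\qquad\e=t^n .
$$
We may assume that $B_{i,j}\ne0$ for all $i\ne j$. Indeed, replacing the vanishing off-diagonal entries by $\delta\neq0$ does not increase $V_t$, and since $\mu(|p|=\e)=0$, we can let $\delta\to0$.

\smallskip

It is enough to prove that $\mu(E)\le e^{6n}\e V_t(B)$ for every bounded Borel set $E\subset\{|p|\le\e\}$. Since $V_t(B)\ge1$, we may assume that
$$
g\dfn\log\frac{\mu(E)}{\e}\ge0 .
$$
Let $\nu$ be $\mu$ conditioned on $E$, and let $\E_\nu$ denote the corresponding expectation. As $\nu$ has bounded density and bounded support, $\log|q|$ is $\nu$-integrable for every nonzero polynomial $q$.

\smallskip

For $S\subset[n]$, let $\phi_S$ be the function obtained from $\one_E$ by integrating out the coordinates $x_i$, $i\in S$, against the measures $\mu_i$. Then $0<\phi_S\le1$ holds $\nu$-almost surely. Define
$$
h(S)\dfn-\E_\nu\log\phi_S=-\frac1{\mu(E)}\int\phi_S\log\phi_S\,d\mu<\infty,
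$$
and $h(i|S)\dfn h(S\cup\{i\})-h(S)$ for $i\notin S$. We omit the braces around singletons. Note that $h(\emptyset)=0$ and
\begin{align}\label{total}
h([n])=\log(1/\e)-g\le n(L-1).
\end{align}

\smallskip

We use the Gibbs variational inequality in the following form. Let $i\notin S$, and let $\psi\ge0$ be a function which does not depend on the coordinates in $S$, with $\log\psi$ $\nu$-integrable. Then
\begin{align}\label{gibbs}
\int\psi\,d\mu_i\le1\ \text{ almost everywhere}\quad\Longrightarrow\quad\E_\nu\log\psi\le h(i|S).
\end{align}
This follows from Jensen's inequality, because
$$
\E_\nu\Big[\psi\,\frac{\phi_{S\cup\{i\}}}{\phi_S}\Big]\le\frac1{\mu(E)}\int\psi\,\phi_{S\cup\{i\}}\,d\mu\le\frac1{\mu(E)}\int\phi_{S\cup\{i\}}\,d\mu=1 .
$$
The choices $\psi=1$ and $\psi=\phi_{S'}/\phi_{S'\cup\{i\}}$ (with $0/0=0$) give
\begin{align}\label{monotone}
0\le h(i|S')\le h(i|S)\qquad\text{for }S\subset S',\ i\notin S'.
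\end{align}

\smallskip

Finally, let
$$
\Gamma\dfn\max_{r\in[n]}\ \min_{\prec}\ \sum_{i\ne r}\log\Big(1+h\big(i\,\big|\,\{j:j\prec i\}\big)\Big),
\qquad s\dfn\Gamma+4n-g,
$$
where the minimum is over the linear orders $\prec$ on $[n]$ with first element $r$. The first step is an entropy version of the argument of \cite{FG}, in which the variables are removed one at a time.

\begin{prp}\label{prop peel}
Let $S\subset[n]$ be nonempty. Let $q$ be a multi-affine polynomial in the variables $x_k$, $k\notin S$, in which $\prod_{k\notin S}x_k$ has coefficient $a\ne0$. Then
$$
\E_\nu\log\frac{|q|}\e\ge h(S)+\log|a|-s+4 .
$$
\end{prp}

\begin{proof}
Pick $r\in S$ and an order attaining the minimum for $r$ in the definition of $\Gamma$. List $[n]\setminus S$ in this order as $k_1,\dots,k_m$, and put $S_l=S\cup\{k_1,\dots,k_l\}$ and $\eta_l=h(k_l|S_{l-1})$. The set $S_{l-1}$ contains all the predecessors of $k_l$. Hence, by \eqref{monotone},
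\begin{align}\label{eta sums}
\sum_{l=1}^m\eta_l=h([n])-h(S),\qquad\sum_{l=1}^m\log(1+\eta_l)\le\Gamma .
\end{align}

Let $q_0=q$ and $q_l=\partial_{k_l}q_{l-1}$, so that $q_m=a$. Almost everywhere $q_{l-1}/q_l=x_{k_l}-\zeta_l$, where $\zeta_l$ does not depend on the coordinates in $S_l$. For $0<\theta<1$ let $\psi=(1-\theta)|2(x_{k_l}-\zeta_l)|^{-\theta}$. Since $\mu_{k_l}$ is a probability measure with density at most $1$,
$$
\int\psi\,d\mu_{k_l}\le(1-\theta)\int_{-1/2}^{1/2}|2u|^{-\theta}du=1 .
$$
Applying \eqref{gibbs} with $\theta=(1+\eta_l)/(2+\eta_l)$, we get
$$
-\E_\nu\log\Big|\frac{q_{l-1}}{q_l}\Big|\le\log2+\Big(1+\frac1{1+\eta_l}\Big)\big(\eta_l+\log(2+\eta_l)\big)\le\eta_l+\log(1+\eta_l)+4 .
$$
Summing over $l$ and using \eqref{eta sums} and $m\le n-1$,
$$
-\E_\nu\log|q/a|\le h([n])-h(S)+\Gamma+4n-4 .
$$
By \eqref{total}, the right-hand side equals $\log(1/\e)-h(S)+s-4$.
\end{proof}

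\smallskip

The next proposition is where the off-diagonal entries come in.

\begin{prp}\label{prop cycle}
We have $s>0$. Moreover, if $m\ge2$, the indices $i_1,\dots,i_m$ are distinct and $i_{m+1}=i_1$, then
$$
\sum_{l=1}^m\big(1+h(i_l|i_{l+1})\big)\le\Big(1+\frac{2s}n\Big)\sum_{l=1}^md_{i_l,i_{l+1}} .
$$
\end{prp}

\begin{proof}
Let $(q_{i,j})$ be the adjugate of $B+\diag(x)$, so that the inverse matrix is $(q_{i,j}/p)$, and put
$$
\sigma_{i,j}=\E_\nu\log\frac{|q_{i,j}|}\e .
$$
The polynomial $q_{i,j}$ is multi-affine in the variables $x_k$, $k\notin\{i,j\}$, and does not depend on $x_i,x_j$. The product of all its variables has coefficient $1$ if $i=j$, and $-B_{i,j}$ otherwise. By Proposition \ref{prop peel},
\begin{align}\label{sigma lower}
\sigma_{j,j}\ge h(j)-s+4,\qquad\sigma_{i,j}\ge h(j)+h(i|j)+\log|B_{i,j}|-s+4\quad(i\ne j).
\end{align}

\smallskip

Now let $j\notin\{i,k\}$, where $i=k$ is allowed. Differentiating the inverse matrix gives $\partial_j(q_{i,k}/p)=-q_{i,j}q_{j,k}/p^2$. Since $\partial_jp=q_{j,j}$, this is the classical identity
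$$
q_{i,j}q_{j,k}=q_{i,k}q_{j,j}-p\,\partial_jq_{i,k}.
$$
Almost everywhere $q_{i,k}/\partial_jq_{i,k}=x_j-\zeta$, where $\zeta$ does not depend on $x_j$. Neither does $\rho=\e/|q_{j,j}|$. Thus, almost everywhere on $E$,
\begin{align}\label{pointwise}
|q_{i,j}q_{j,k}|\le|q_{i,k}q_{j,j}|\,Y,\qquad Y=1+\frac\rho{|x_j-\zeta|}.
\end{align}
When the other coordinates are fixed, $\{x_j:|p|\le\e\}$ is an interval $I$ of length $2\rho$, and
$$
\frac1\rho\int_I\sqrt Y\,dx_j\le2+\frac1{\sqrt\rho}\int_{-\rho}^\rho\frac{du}{\sqrt{|u|}}=6 .
$$
So \eqref{gibbs} applies with $S=\emptyset$ and $\psi=\one_E\sqrt Y/(6\rho)$, and it yields
\begin{align}\label{sigma upper}
\sigma_{j,j}+\tfrac12\E_\nu\log Y\le h(j)+\log6 .
\end{align}
Since $Y\ge1$ and $\log6<2$, comparing \eqref{sigma upper} with \eqref{sigma lower} shows that $s>2$, and then
\begin{align}\label{diagonal}
\sigma_{j,j}\le h(j)+s\qquad\text{for every }j.
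\end{align}
Doubling \eqref{sigma upper} and subtracting the first inequality in \eqref{sigma lower}, we also get $\sigma_{j,j}+\E_\nu\log Y\le h(j)+s$. Together with \eqref{pointwise}, this gives
\begin{align}\label{triangle}
\sigma_{i,j}+\sigma_{j,k}\le\sigma_{i,k}+h(j)+s .
\end{align}

\smallskip

Add the inequalities \eqref{triangle} for $(i,j,k)=(i_1,i_l,i_{l+1})$, $2\le l\le m$, and \eqref{diagonal} for $j=i_1$. The sum telescopes to
$$
\sum_{l=1}^m\sigma_{i_l,i_{l+1}}\le\sum_{l=1}^m\big(h(i_l)+s\big).
$$
Insert the second inequality in \eqref{sigma lower}. The terms $h(i_l)$ cancel, and we are left with
$$
\sum_{l=1}^m\big(4+h(i_l|i_{l+1})\big)\le\sum_{l=1}^m\Big(2s+\log\frac1{|B_{i_l,i_{l+1}}|}\Big).
$$
As $d_{i,j}\ge\max(n,\log(1/|B_{i,j}|))$, the proposition follows.
\end{proof}

\smallskip

We also need a lower bound for volumes. Its proof follows the cycle contraction procedure of Chu and Liu \cite{CL} and Edmonds \cite{E} for optimal arborescences.

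\begin{prp}\label{prop tree}
Let $c_{i,j}\in[0,\infty)$ for $i\ne j$ in $[n]$, and let $r\in[n]$. There are a linear order $\prec$ on $[n]$ with first element $r$, and indices $\pi(i)\prec i$ for $i\ne r$, such that
$$
\prod_{i\ne r}c_{i,\pi(i)}\le\vol\Big\{z\in\R^{n-1}\times\{0\}:\ z_j-z_i\le c_{i,j}\ \text{ for all }i\ne j\Big\}.
$$
\end{prp}

\begin{proof}
The volume does not change if the normalization $z_n=0$ is replaced by $z_r=0$. By induction on the number of indices, we construct $\prec$, $\pi$ and vectors $v_i$, $i\ne r$, such that
\begin{enumerate}
\item[(a)] $v_i(j)=0$ for $j\prec i$, and $v_i(i)=-c_{i,\pi(i)}$;
\item[(b)] every $z=\sum_{k\ne r}\tau_kv_k$ with $\tau_k\in[0,1]$ satisfies $z_j-z_i\le c_{i,j}$ for all $i\ne j$.
\end{enumerate}
This suffices, since by (a) the parallelotope in (b) lies in $\{z_r=0\}$ and has volume $\prod_{i\ne r}c_{i,\pi(i)}$. With a single index there is nothing to construct.

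\smallskip

For $i\ne r$ let $m_i=\min_{j\ne i}c_{i,j}$, and let $\pi_0(i)$ attain this minimum. If the map $\pi_0$ has no cycle, its iterates lead from every index to $r$. We then take $\pi=\pi_0$, order the indices by the number of steps needed to reach $r$, and put $v_i=-m_ie_i$, where $(e_i)$ is the standard basis. Both (a) and (b) are clear.

\smallskip

Otherwise $\pi_0$ has a cycle $Z$, with $|Z|\ge2$ and $r\notin Z$. Contract $Z$ to a single index $*$, keep the costs outside $Z$, and for $j\notin Z$ put
$$
c'_{*,j}=\min_{i\in Z}(c_{i,j}-m_i)\ge0,\qquad c'_{j,*}=\min_{i\in Z}c_{j,i}.
$$
Let $\prec'$, $\pi'$, $v'$ be given by the induction hypothesis. We regard the $v'_k$ as vectors indexed by $[n]$ which are constant on $Z$. Let $i_0\in Z$ attain the minimum defining $c'_{*,\pi'(*)}$. To obtain $\prec$, replace $*$ by the elements of $Z$, starting from $i_0$ and going backwards along the cycle. Set
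\begin{align*}
&\pi(i_0)=\pi'(*),&&v_{i_0}=v'_*-m_{i_0}e_{i_0},\\
&\pi(i)=\pi_0(i),&&v_i=-m_ie_i\qquad(i\in Z\setminus\{i_0\}).
\end{align*}
For $j\notin Z\cup\{r\}$ let $v_j=v'_j$ and $\pi(j)=\pi'(j)$, except that if $\pi'(j)=*$, we take for $\pi(j)$ an element of $Z$ attaining $c'_{j,*}$. Then (a) holds.

A vector $z$ as in (b) has the form $z'+u$. Here $z'$ is constant on $Z$ and satisfies the contracted inequalities, $u_i\in[-m_i,0]$ for $i\in Z$, and $u$ vanishes outside $Z$. If $i\notin Z$, then $z_j-z_i\le z'_j-z'_i\le c_{i,j}$. If $i\in Z$ and $j\notin Z$, then $z_j-z_i\le c'_{*,j}+m_i\le c_{i,j}$. If $i,j\in Z$, then $z_j-z_i\le m_i\le c_{i,j}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}]
Let $\lambda=1+2s/n>1$, and give the edge $i\to j$ the weight $d_{i,j}-(1+h(i|j))/\lambda$. By Proposition \ref{prop cycle}, no cycle has negative weight. So the least weight $y_j$ of a walk from $n$ to $j$ is well defined, $y_n=0$, and
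$$
y_j-y_i\le d_{i,j}-\frac{1+h(i|j)}\lambda\qquad(i\ne j).
$$
Put $c_{i,j}=\min(d_{i,j}-y_j+y_i,\,L)$. Then
\begin{align}\label{slack}
\min\big(1+h(i|j),\,L\big)\le\lambda c_{i,j},
\end{align}
and the polytope of Proposition \ref{prop tree} is exactly $K_t(B,y)-y$.

\smallskip

Fix $r\in[n]$, take $\prec$ and $\pi$ from Proposition \ref{prop tree}, and let $u_i=1+h(i|\{j:j\prec i\})$ for $i\ne r$. By \eqref{monotone} and \eqref{total},
$$
u_i\le1+h(i|\pi(i)),\qquad\sum_{i\ne r}u_i\le n+h([n])\le nL .
$$
Since $u\le\min(u,L)e^{u/L}$ for all $u>0$, we deduce from \eqref{slack} that
$$
\prod_{i\ne r}u_i\le e^n\prod_{i\ne r}\lambda c_{i,\pi(i)}\le(e\lambda)^nV_t(B).
$$
This holds for every $r$, so $\Gamma\le n+n\log\lambda+\log V_t(B)$. Finally, $\log(1+2v)\le1+v$ for $v\ge0$, whence $n\log\lambda\le n+s$. Therefore
$$
g=\Gamma+4n-s\le6n+\log V_t(B),
$$
which is the required bound on $\mu(E)$.
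\end{proof}

\smallskip

To deduce the corollary, it remains to estimate $V_t$.

\begin{proof}[Proof of Corollary \ref{main cor}]
Both bounds are trivial for $t>1/b$, so let $t\le1/b$.

\smallskip

(i) If $\{i,j\}$ is an edge of the tree, then $\p[d_{i,j}>n+v]\le2e^{-v}$ for $v\ge0$. Hence $\E(d_{i,j}-n)^{n-1}\le2(n-1)!$, and the $L^{n-1}$ norm of $d_{i,j}$ is at most $3n$. The same is true of $d_{j,i}$. By \eqref{tree bound} and H\"older's inequality, $\E V_t(M)\le(6n)^{n-1}$, and Theorem \ref{main thm} applies.

\smallskip

(ii) Let $l$ be the directed diameter of the graph, and let $i_0\to\dots\to i_l$ be a shortest path realizing it. If $z\in K_t(M,y)$, then $z_j-z_i\le n$ on every edge $i\to j$, so $|z_i-z_j|\le ln$ for all $i,j$. In particular, the $l$ numbers $n-z_{i_k}+z_{i_{k-1}}$ are nonnegative and have sum at most $2ln$. Use them as coordinates, together with $z_j-z_{i_0}$ for $j$ outside the path. We get
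$$
V_t(M)\le\frac{(2ln)^l}{l!}(2ln)^{n-1-l}\le\big(2en\cdot l^{1-l/n}\big)^n .
$$
If $l\le\sqrt n$, then $l^{1-l/n}\le\sqrt n\le n/\log n$. If $l>\sqrt n$, then
$$
l^{1-l/n}\le l\exp\Big(-\frac{l\log n}{2n}\Big)\le\frac{2n}{e\log n}.
$$
In both cases $V_t(M)\le(2en^2/\log n)^n$, and we apply Theorem \ref{main thm} again.
\end{proof}

\section{The case of diagonal perturbations}\label{section diagonal}

In this section $T$ is diagonal, and we prove the lower bounds announced in the introduction. By scaling, we again take $b=1$. The following estimate comes from prescribing the pivots in Gaussian elimination.

\begin{prp}\label{prop pivots}
Let $\kappa\ge1/n$, $R=4n\kappa$, $0<t\le1$ and $\gamma_1,\dots,\gamma_{n-1}\in[0,L]$. Let $B$ be a matrix with zero diagonal such that $|B_{i,j}|,|B_{j,i}|\le\kappa e^{-\gamma_k}$ whenever $i\le k<j$. If $x$ is uniform on $[-2R,2R]^n$, then
$$
\p\Big[|\det(B+\diag(x))|\le t^n\Big]\ge\Big(\frac t{4R}\Big)^n\prod_{k=1}^{n-1}\gamma_k .
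$$
\end{prp}

\begin{proof}
Let $U$ be the set of all $u\in\R^n$ such that
$$
Re^{-\gamma_k}\le u_k\le R\quad(k<n),\qquad|u_n|\le\frac{t^n}{u_1\cdots u_{n-1}}.
$$
Its Lebesgue measure is $2t^n\prod_k\gamma_k$. On $U$ we have $u_k\ge4e^{-L}\ge t$ for $k<n$, so $|u_n|\le t\le R$. For $u\in U$ put $B^{(0)}=B$,
$$
B^{(k)}_{i,j}=B^{(k-1)}_{i,j}-\frac{B^{(k-1)}_{i,k}B^{(k-1)}_{k,j}}{u_k}\quad(i,j>k),\qquad x_k=u_k-B^{(k-1)}_{k,k}.
$$
Then $u_1,\dots,u_n$ are the successive pivots of $B+\diag(x)$, and so its determinant is at most $t^n$ in modulus. Since $x_k-u_k$ depends only on $u_1,\dots,u_{k-1}$, the map $u\mapsto x$ is injective and preserves Lebesgue measure. It remains to check that $x\in[-2R,2R]^n$.

\smallskip

Let $\eta_{i,i}=1$, and $\eta_{i,j}=\eta_{j,i}=\min_{i\le k<j}e^{-\gamma_k}$ for $i<j$. We claim that
$$
|B^{(k)}_{i,j}|\le\Big(1+\frac kn\Big)\kappa\eta_{i,j}\qquad(i,j>k).
$$
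For $k=0$ this is the assumption. For $i,j>k\ge1$ we have $\eta_{i,k}\eta_{k,j}\le e^{-\gamma_k}\eta_{i,j}$. Hence, if the claim holds for $k-1$, the $k$-th step changes the $(i,j)$ entry by at most
$$
\frac{4\kappa^2e^{-\gamma_k}\eta_{i,j}}{Re^{-\gamma_k}}=\frac{\kappa\eta_{i,j}}n .
$$
The claim follows by induction, and it gives $|x_k|\le R+2\kappa\le2R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower thm}]
Put
$$
(\theta,\kappa)=\begin{cases}(1/4,\ 1/n)&\alpha\le e^{-n},\\(1/n,\ e\max(1,\alpha))&\alpha>e^{-n},\end{cases}
$$
and $R=4n\kappa\ge4$. Choose $T$ so that the variables $x_i=A_{i,i}+T_{i,i}$ are independent and uniform on $[-2R,2R]$. Fix $t$ and $y$ such that $K=K_t(A,y)$ has positive volume. Let $Z$ be uniform on $K$, let $w=\E Z$, and put
$$
c_{i,j}=d_{i,j}-w_j+w_i\in(0,\infty],\qquad\bar c_{i,j}=\min(c_{i,j},c_{j,i},L).
$$

\smallskip

We use three standard facts about differential entropy \cite{CT}. It is subadditive; it is at most $\log(ea)$ for a nonnegative variable of mean $a$; and it is at most $\log a$ for a variable confined to an interval of length $a$. If $d_{i,j}$ is finite, then $d_{i,j}-Z_j+Z_i$ is nonnegative with mean $c_{i,j}$. Moreover, $Z_j-Z_i$ is confined to an interval of length $2L$. So the entropy of $Z_j-Z_i$ is at most $\log(e\bar c_{i,j})$. The differences along the edges of a spanning tree $\mathcal T$ have joint entropy $\log\vol K$, and therefore
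$$
\vol K\le e^{n-1}\prod_{\{i,j\}\in\mathcal T}\bar c_{i,j}.
$$
Grow $\mathcal T$ from one vertex, always adding an edge of least cost $\bar c$ that leaves the current tree (Prim's algorithm), and relabel the indices in the order in which they are reached. We obtain
\begin{align}\label{prim}
\vol K\le e^n\prod_{k=1}^{n-1}\gamma_k,\qquad\gamma_k=\min_{i\le k<j}\bar c_{i,j}\le L .
\end{align}

\smallskip

Now let $B_{i,i}=0$ and $B_{i,j}=A_{i,j}e^{\theta(w_j-w_i)}$ for $i\ne j$, so that $A+T$ is similar to $B+\diag(x)$. If $i\neq j$ and $A_{i,j}\ne0$, then $|A_{i,j}|\le\max(1,\alpha)e^{n-d_{i,j}}$, and hence
$$
|B_{i,j}|\le\max(1,\alpha)\,e^{n-(1-\theta)d_{i,j}}\,e^{-\theta c_{i,j}}\le\kappa e^{-\theta\bar c_{i,j}}.
$$
Here we used $d_{i,j}\ge2n$ and $e^{-n/2}\le1/n$ when $\alpha\le e^{-n}$, and $d_{i,j}\ge n$ otherwise. Thus Proposition \ref{prop pivots} applies with the numbers $\theta\gamma_k$, and by \eqref{prim},
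$$
\p\Big[|\det(A+T)|^{1/n}\le t\Big]\ge\Big(\frac{\theta t}{4eR}\Big)^n\vol K .
$$
The ratio $4eR/\theta$ equals $64e$ in the first case and $16e^2n^2\max(1,\alpha)$ in the second, so it is at most $e^6\beta$. Taking the supremum over $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor order}]
Let $D\ge n$ be an upper bound for the finite numbers $d_{i,j}$. We claim that
\begin{align}\label{two sided V}
2^{1-n}L^{m-1}\le V_t(A)\le(2nD)^{n-m}(2L)^{m-1}.
\end{align}
Choose a representative in each component, with $n$ among them. Join every other index to its representative, and every other representative to $n$. On $K_t(A,y)$, the difference along each of the $n-m$ edges of the first kind is at most $nD$ in modulus. The difference along each of the remaining $m-1$ edges lies in an interval of length $2L$. This gives the upper bound.

For the lower bound, number the components so that edges between different components increase the number. If $N(i)$ is the number of the component of $i$, let $y_i=L(N(n)-N(i))$. Consider the vectors $u$ with $u_n=0$, with $u_r\in[0,L/2]$ for every other representative $r$, and with $u_i-u_r\in[0,1/2]$ whenever $r$ represents $i$. They form a set of volume $2^{1-n}L^{m-1}$. For such $u$ we have $u_j-u_i\le L$ for all $i,j$, and $z=y+u$ satisfies $z_j-z_i\le1$ whenever $A_{i,j}\ne0$. So $z\in K_t(A,y)$, and \eqref{two sided V} follows.

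\smallskip

The first assertion now follows from Theorem \ref{main thm}. If the densities are bounded away from zero on compact sets, then the law of $T$ dominates a positive multiple of the law given by Theorem \ref{lower thm}, which does not depend on $t$. This proves the second assertion.
\end{proof}

\smallskip

We conclude by showing that the dependence on $n$ in Corollary \ref{main cor} cannot be improved. In view of \eqref{tree bound}, the first example also shows that Theorem \ref{main thm} fails if the term $n$ in $d_{i,j}$ is replaced by $o(n)$.

\begin{prp}\label{prop examples}
Let $n\ge4$, $b=1$ and $T=\diag(x)$, with $x$ uniform on $[-1,1]^n$. Write
$$
\Lambda(A)=\liminf_{t\to0}t^{-n}\,\p\Big[|\det(A+T)|^{1/n}\le t\Big].
$$
There is a symmetric matrix $A$ for which the assumption of Corollary \ref{main cor}(i) holds and $\Lambda(A)\ge(cn)^n$. There is also a matrix $A$ for which the assumption of Corollary \ref{main cor}(ii) holds and $\Lambda(A)\ge(cn^2/\log n)^n$.
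\end{prp}

\begin{proof}
If $\det(A+T)=q\cdot(x_j-\zeta)$ almost surely, where $q$ and $\zeta$ do not depend on $x_j$, then by Fatou's lemma
\begin{align}\label{fatou}
\Lambda(A)\ge\E\Big[\frac{\one_{\{|\zeta|<1\}}}{|q|}\Big].
\end{align}
Let $R=e^n\ge4n$. In both examples, the entries that are not specified are zero.

\smallskip

First let $A_{k,n}=A_{n,k}=1$ for $k<n$, and $A_{n,n}=R$. Then
$$
\det(A+T)=x_2\cdots x_{n-1}(Wx_1-1),\qquad W=R+x_n-\sum_{k=2}^{n-1}\frac1{x_k}.
$$
If $x_k\in[-1,-n/R]$ for $2\le k\le n-1$, then $1<W\le3R$. So \eqref{fatou}, with $j=1$, gives
$$
\Lambda(A)\ge\frac1{3R}\Big(\frac12\log\frac Rn\Big)^{n-2}\ge\frac{(n/4)^{n-2}}{3e^n}\ge(cn)^n .
$$

\smallskip

For the second example let $l=\lceil n/\log n\rceil$, so that $3\le l<n$. Put
$$
A_{i,j}=R^{\,i-j+1}\quad(i,j\le l),\qquad A_{l,k}=A_{k,1}=1\quad(k>l).
$$
For every $k>l$, the entries along the cycle $1\to2\to\dots\to l\to k\to1$ equal $1$, so the required graph is strongly connected. Take the Schur complement of the last $n-l$ coordinates in $A+T$, and multiply its $(i,j)$ entry by $R^{j-i}$, which does not change its determinant. The result is
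$$
\diag(x_1,\dots,x_l)-\tau e_le_1^{\top}+RJ,\qquad\tau=R^{1-l}\sum_{k>l}\frac1{x_k},
$$
where $J$ is the $l\times l$ matrix of ones. By the formula for the determinant of a rank one perturbation,
$$
\det(A+T)=\Big(1+R\sum_{i\le l}\frac1{x_i}+\frac{R\tau}{x_1x_l}\Big)\prod_{i=1}^nx_i=R\Big(Wx_l+1+\frac\tau{x_1}\Big)\prod_{i\ne l}x_i,
$$
where now $W=1/R+\sum_{i<l}1/x_i$. Restrict to $x_i\in[1/2,1]$ for $i<l$ and $x_k\in[4nR^{1-l},1]$ for $k>l$. Then $2\le W\le2n$ and $0\le\tau\le1/4$. With $j=l$, this gives $|\zeta|\le3/4$ and $|q|\le2nR\prod_{k>l}x_k$. Since $\log(R^{l-1}/(4n))\ge(l-2)n\ge ln/3$, we get from \eqref{fatou}
$$
\Lambda(A)\ge\frac{4^{-n}}{2ne^n}\Big(\frac{ln}6\Big)^{n-l}.
$$
Finally, $(ln/6)^l\le n^{2l}\le n^2e^{2n}$ and $ln\ge n^2/\log n$, so $\Lambda(A)\ge(cn^2/\log n)^n$.
\end{proof}

\end{document}
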